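\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lx}{\lambda_x}
\newcommand{\ly}{\lambda_y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\title{Which Flows Are Two-Time-Scale Gradient Descent-Ascent Dynamics?\\ The Shortest Period Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Polyak--\L ojasiewicz (P\L) or strong concavity conditions, gradient descent-ascent dynamics converge once the two step sizes are sufficiently separated. With less separation they can cycle. We ask what else they can do: given the step sizes $\alpha,\beta$ and the coupling constant $L_{xy}$, which flows occur as invariant manifolds?

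We answer this question exactly for objectives that are P\L\ in $x$ and $\mu_y$-strongly concave in $y$. A smooth flow without equilibria on a closed manifold occurs, with its own time parametrization, if and only if its shortest period $T$ satisfies
\[
\alpha\beta L_{xy}^2>\beta^2\mu_y^2+(2\pi/T)^2 .
\]
It then occurs as an exponentially attracting manifold, for an objective with bilinear coupling whose only stationary point is the global min-max solution. Thus the dynamics pass directly from convergence to arbitrary complexity at the ratio $\beta/\alpha=L_{xy}^2/\mu_y^2$. We also find the critical period for several other classes of objectives. Necessity comes from a frequency-domain inequality. Sufficiency combines a duality argument for invariant measures, an extension lemma for P\L\ functions, and a coupled Lyapunov function.
\end{abstract}

\section{Introduction}
We study the long-run behavior of continuous-time gradient descent-ascent for the problem
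\begin{align}
\min_{x\in\Rset^m}\max_{y\in\Rset^n}f(x,y),\label{prob}
\end{align}
where $f$ need not be convex in $x$. The descent step size is $\alpha$ and the ascent step size is $\beta$. Doan \cite{Doan} obtained convergence rates for these dynamics when $f$ is two-sided P\L, nonconvex-P\L, or nonconvex-strongly concave, using ratios $\beta/\alpha$ equal to $10$, $8$ and $4$ times $L_{xy}^2/\mu_y^2$, respectively. Here $L_{xy}$ bounds the coupling between the variables, and $\mu_y$ is the P\L\ or strong concavity constant in $y$. A distinctive feature of that analysis is that the smoothness constants $L_x,L_y$ of the separate variables enter neither the step sizes nor the rates.

So a few constants control the dynamics completely when the ratio is large. It is natural to ask how much control they retain when it is smaller. Convergence can fail \cite{Mourrat,Ha}. Still, under a two-sided P\L\ condition each player on its own would converge exponentially, and every stationary point is a global solution. One might therefore expect restrictions on the topology of the attractors or on their entropy. We show that these constants restrict exactly one thing, which is how soon a trajectory can close up.\vspace{0.1cm}

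\noindent\textbf{Main Contributions.} We characterize the flows without equilibria on closed manifolds that are realized by gradient descent-ascent on P\L--strongly concave objectives (Theorem \ref{thm:iff}). The characterization has two halves. The first is a sharp lower bound on the period of any cycle, independent of $L_x$, $L_y$ and the dimension (Theorem \ref{thm:period}). The second is a construction that realizes any flow with longer periods as an attractor (Theorem \ref{thm:realize}). The critical periods for several classes are collected in Table \ref{table}. As a consequence, at every ratio below $L_{xy}^2/\mu_y^2$, every smooth flow on a closed manifold is a factor of an attractor of the dynamics, at its original speed (Theorem \ref{thm:universal}).

\subsection{Related Works}

\paragraph{Convergent Regimes.} Global guarantees under P\L\ conditions are given in \cite{Nouiehed,Yang,Doan}. The effect of the ratio on local stability is studied in \cite{Fiez,Li}. After rescaling, a criterion of Seung \cite{Seung} excludes cycles for strongly concave objectives when $\beta\mu_y>\alpha L_x$. We follow \cite{Doan} in requiring $L_x$ to be finite without prescribing it. In our examples it depends on the flow and may be large.

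\paragraph{Nonconvergent Regimes.} Spurious attracting cycles of general min-max problems are exhibited in \cite{Hsieh}. The closest results to ours are those of Mourrat and Ha. Mourrat \cite{Mourrat} constructs planar two-sided P\L\ and strongly convex--P\L\ functions with a family of periodic orbits. Ha \cite{Ha} uses a limit cycle to show that nonconvex-P\L\ problems need a ratio quadratic in the condition number, defined there through the full smoothness constant. These works construct particular cycles. We determine how short a cycle can be and which other flows are possible.

\paragraph{Other Settings.} Replicator dynamics in matrix games can approximate arbitrary dynamical systems \cite{Andrade}. The model for our question is Tao's characterization of the flows that embed in a potential well \cite{Tao}, where the obstruction is the absence of a certain $1$-form. From that paper we take two ideas: turning a $1$-form into a metric to which Nash's embedding theorem is applied, and averaging along the flow. In our problem the objective must also satisfy global inequalities with prescribed constants, and the manifold must attract. Our period bounds are analogues of Yorke's bound $2\pi/L$ for $L$-Lipschitz vector fields \cite{Yorke}, which here would involve $L_x$ and $L_y$. We also use time shifts in the manner of Zames and Falb \cite{ZF}, and the Hahn--Banach duality with invariant measures familiar from Sullivan \cite{Sullivan}.\vspace{0.1cm}

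\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and smooth means $C^\infty$. A closed manifold is compact and has no boundary. For a vector field $X$ with flow $\phi_t$ and a scalar or vector function $\psi$, we write $X\psi=\frac{d}{dt}\psi\circ\phi_t|_{t=0}$.

\section{Two-Time-Scale Gradient Descent-Ascent Dynamics}
For step sizes $\alpha,\beta>0$, the gradient descent-ascent dynamics (GDAD) of \eqref{prob} are
\begin{align}
\dot x=-\alpha\nabla_xf(x,y),\qquad \dot y=\beta\nabla_yf(x,y).\label{gdad}
\end{align}
A \emph{nonsingular flow} is a nowhere vanishing smooth vector field $X$ on a closed manifold $M$. Its shortest period $T(X)\in(0,\infty]$ is the infimum of the periods of its closed orbits. If there are none, then $T(X)=\infty$.

\begin{definition}
The function $f$ \emph{realizes} $X$ if there is a smooth embedding $\iota:M\to\Rset^m\times\Rset^n$ such that $t\mapsto\iota(\phi_t\zeta)$ solves \eqref{gdad} for every $\zeta\in M$. It realizes $X$ \emph{as an attractor} if, in addition, $\iota(M)$ is locally exponentially stable.
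\end{definition}

No change of time is allowed in this definition. The dimensions $m$ and $n$ are free. We use the following assumptions.

\begin{assump}\label{a:lip}
There are finite constants $L_x,L_y$ and a prescribed constant $L_{xy}>0$ such that
\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}
\end{assump}

\begin{assump}\label{a:sc}
Each $f(x,\cdot)$ is strongly concave with constant $\mu_y>0$.
\end{assump}

\begin{assump}\label{a:pl}
For a constant $\mu_x\ge0$ and all $x,x',y$, we have $2\mu_x[f(x,y)-f(x',y)]\le\|\nabla_xf(x,y)\|^2$.
\end{assump}

Assumption \ref{a:pl} is empty when $\mu_x=0$. For $\mu_x>0$ it is the P\L\ condition in $x$, and together with Assumption \ref{a:sc} it implies the two-sided P\L\ condition of \cite{Yang,Doan}. Put
\begin{align}
\ell=\sqrt{\alpha\beta}\,L_{xy},\quad \lx=\alpha\mu_x,\quad \ly=\beta\mu_y,\quad \Delta=\ell^2-\ly^2,\quad \sigma=2\sqrt{\lx(\lx+\ly)}.\label{constants}
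\end{align}
Then $\Delta>0$ exactly when $\beta/\alpha<L_{xy}^2/\mu_y^2$. If $\Delta>2\ell\sigma$, the frequency band
\begin{align}
I=\Big\{\omega>0:\ \omega^2+\frac{\ell^2\sigma^2}{\omega^2}<\Delta\Big\}=(\omega_-,\omega_+),\qquad \omega_\pm^2=\frac{\Delta\pm\sqrt{\Delta^2-4\ell^2\sigma^2}}{2},\label{band}
\end{align}
is nonempty.

Replacing $f(x,y)$ by $f(\sqrt\alpha\,x,\sqrt\beta\,y)$ turns \eqref{gdad} into GDAD with unit step sizes, without changing time. It turns $(L_{xy},\mu_x,\mu_y)$ into $(\ell,\lx,\ly)$. \emph{All lemmas and proofs use this normalization.}\vspace{0.1cm}

\noindent\textbf{Technical Approach.} The usual Lyapunov analysis compares $y(t)$ with the best response to $x(t)$. To bound periods, we compare it with a linearly filtered copy of itself. This gives a quadratic inequality that can be examined one frequency at a time.

To realize a flow, we first choose the $y$-coordinates on $M$ so that they oscillate at frequencies in $I$. Only a closed orbit can prevent this, because along it all frequencies are multiples of a fundamental one. The ascent equation then determines some of the $x$-coordinates, and Nash's theorem supplies the others. Finally we extend the resulting gradients to a global P\L\ function and make the manifold attracting.

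\begin{table}[ht]
\centering
\caption{Critical periods $T_\star$, in the notation of \eqref{constants} and \eqref{band}. Within each class, a nonsingular flow is realized as an attractor if $T(X)>T_\star$, and is not realized if $T(X)<T_\star$.}\label{table}\vspace{0.2cm}
\small
\begin{tabular}{l|c|c|c}
\toprule
Objectives & Step sizes & $T_\star$ & Theorem\\
\midrule
P\L\ \& strongly concave & $\Delta>\frac52\ell\sigma$ & $2\pi/\omega_+$ & \ref{thm:period}, \ref{thm:realize}\\[2pt]
Nonconvex \& strongly concave & $\beta/\alpha<L_{xy}^2/\mu_y^2$ & $2\pi/\sqrt{\ell^2-\ly^2}$ & \ref{thm:iff}\\[4pt]
Strongly convex \& nonconcave & $\alpha/\beta<L_{xy}^2/\mu_x^2$ & $2\pi/\sqrt{\ell^2-\lx^2}$ & \ref{thm:iff}\\[2pt]
P\L\ \& P\L, with $\mu_x,\mu_y$ not prescribed & all & $2\pi/\ell$ & \ref{thm:general}\\[2pt]
Nonconvex \& nonconcave & all & $2\pi/\ell$ & \ref{thm:general}\\
\bottomrule
\end{tabular}
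\end{table}

\section{Main Results}
We first treat P\L--strongly concave objectives with both constants prescribed, and then deduce the other results. The lemmas are proved in Section \ref{sec:lemmas}.

\subsection{Polyak--\L ojasiewicz--Strongly Concave Conditions}
The period bound rests on the following inequality.

\begin{lem}\label{lem:filter}
Suppose that Assumptions \ref{a:lip}--\ref{a:pl} hold, and let $(x,y)$ be a solution that is bounded on $\Rset$. Let $\theta>0$, $\tau\in\Rset$, and let $\hat y$ be a bounded $C^1$ function such that
\begin{align}
\hat y-y=\theta h,\qquad\text{where}\quad h=\dot{\hat y}+\lx D,\quad D(t)=\hat y(t+\tau)-\hat y(t).\label{filter}
\end{align}
Then
\begin{align}
\limsup_{S\to\infty}\frac1S\int_0^S\Big(\|\dot y\|^2-2\ip{\dot y}{h}+(2\ly\theta-\ell^2\theta^2)\|h\|^2+\lx\ly\|D\|^2\Big)dt\le0.\label{iqc}
\end{align}
\end{lem}

\begin{thm}\label{thm:period}
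Suppose that Assumptions \ref{a:lip}--\ref{a:pl} hold with $\mu_x\ge0$.
\begin{enumerate}
\item[(a)] If $\Delta\le0$, then $f$ realizes no nonsingular flow.
\item[(b)] If $\Delta>2\ell\sigma$, then every nonconstant periodic solution of \eqref{gdad} has period at least $2\pi/\omega_+$.
\end{enumerate}
\end{thm}

\begin{proof}
Along every solution,
\begin{align}
\tfrac{d}{dt}f(x,y)=\|\dot y\|^2-\|\dot x\|^2.\label{energy}
\end{align}

(a) Take a solution bounded on $\Rset$. Apply Lemma \ref{lem:filter} with $\lx=0$, $\theta=1/\ly$ and $\hat y(t)=\ly\int_0^\infty e^{-\ly s}y(t+s)\,ds$. Since $\dot y=\dot{\hat y}-\theta\ddot{\hat y}$, the integrand in \eqref{iqc} equals
\[
\theta^2\big(\|\ddot{\hat y}\|^2-\Delta\|\dot{\hat y}\|^2\big).
\]
So $\|\ddot{\hat y}\|^2$ has time average zero. Integration by parts gives the same for $\|\dot{\hat y}\|^2$, hence for $\|\dot y\|^2$, and by \eqref{energy} for $\|\dot x\|^2$. This is impossible on a compact invariant set without equilibria.

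(b) Let $\theta=(\ly+2\lx)/(\ell^2-\omega_+^2)$. The equation for $\omega_+$ can be written as $(\ell^2-\omega_+^2)(1-\sigma^2/\omega_+^2)=(\ly+2\lx)^2$. Therefore
\begin{align}
\theta^2(\ell^2-\omega_+^2)=(\ly+2\lx)\theta=1-\sigma^2/\omega_+^2.\label{theta1}
\end{align}
Since $\omega_+^2\ge\omega_+\omega_-=\ell\sigma$, the right side is at least $1-\omega_+^2/\ell^2$. Thus $\theta\ge1/\ell$, and
\begin{align}
\theta\omega_+^2\ge\sigma\ge2\lx.\label{theta2}
\end{align}

Suppose that a solution has period $2\pi/\omega_1$ with $\omega_1>\omega_+$. We show that it is constant. Choose $\tau$ such that $e^{i\omega_1\tau}=(2\lx-i\omega_1)/(2\lx+i\omega_1)$. The map $\hat y\mapsto h$ has Fourier multiplier
\[
H(\omega)=i\omega-\lx+\lx e^{i\omega\tau}.
\]
It satisfies $\re H\le0$, $H(\omega)\neq0$ for $\omega\ne0$, and $H(\omega_1)=-\omega_1^2/(2\lx+i\omega_1)$. The function $|1-\theta H|$ is at least $1$ and grows linearly. Hence \eqref{filter} has a periodic solution $\hat y$ with two square-integrable derivatives, and so $\hat y\in C^1$.

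By Parseval's identity, \eqref{iqc} reads $\sum_{k\neq0}F(k\omega_1)\|\hat y_k\|^2\le0$, where $\hat y_k$ are the Fourier coefficients and
\[
F=\omega^2|1-\theta H|^2-2\omega\operatorname{Im}H+(2\ly\theta-\ell^2\theta^2)|H|^2-2\ly\re H .
\]
The identity $|H+\lx-i\omega|=\lx$ gives $\omega^2-2\omega\operatorname{Im}H=-|H|^2-2\lx\re H$. Substituting this and then \eqref{theta1}, we obtain
\[
\frac{F}{|H|^2}=\theta^2(\omega^2-\omega_+^2)-4\lx\theta-\frac{\sigma^2}{\omega_+^2}-2(\lx+\ly+\theta\omega^2)\re\frac1H .
\]
At $\omega=\pm\omega_1$ we have $\re(1/H)=-2\lx/\omega_1^2$, so by \eqref{theta2},
\[
\frac{F}{|H|^2}=(\omega_1^2-\omega_+^2)\Big(\theta^2-\frac{\sigma^2}{\omega_1^2\omega_+^2}\Big)>0.
\]
For $|\omega|\ge2\omega_1$, the inequalities $\re(1/H)\le0$ and \eqref{theta2} give
\[
\frac{F}{|H|^2}>3\theta^2\omega_+^2-4\lx\theta-\frac{\sigma^2}{\omega_+^2}\ge0 .
\]
Thus $\hat y$ is constant. So is $y$, and by \eqref{energy} so is $x$.
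\end{proof}

We turn to the converse. Split $x=(u,z)$ with $u\in\Rset^n$, and consider objectives of the form
\begin{align}
f(u,z,y)=\tfrac12\ip{Au}{u}+P(u,z)+\ell\ip{u}{y}-\tfrac{\ly}{2}\|y\|^2,\qquad A=\operatorname{diag}(a_1,\dots,a_n),\quad a_j>\lx>0.\label{ansatz}
\end{align}
Given a smooth map $Y:M\to\Rset^n$, which will be the $y$-component of $\iota$, define
\begin{align}
U=\frac{\ly Y+XY}{\ell},\qquad R=-(XU+AU+\ell Y),\qquad \rho=\ip{R}{XU}+\|XU\|^2.\label{UR}
\end{align}
The ascent equation forces $u=U$ on $M$, and the descent equation then forces $\nabla_uP=R$. We also use the weighted norm
\[
\|r\|_*^2=\sum_{j=1}^n\frac{\lx}{a_j-\lx}\,r_j^2,\qquad r\in\Rset^n.
\]
The hypothesis on the flow is the following harmonic condition:
\begin{align}
\text{for each closed orbit, with least period $T$, there is an integer $k\ge1$ with $2\pi k/T\in I$.}\label{harmonic}
\end{align}
The next three lemmas provide $Y$, $P$, and a Lyapunov function for the error in $y$.

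\begin{lem}\label{lem:spectral}
Let $\lx>0$ and $\Delta>2\ell\sigma$, and let $X$ be a nonsingular flow satisfying \eqref{harmonic}. There is a constant $C$ such that, for every $\eps>0$, one can choose $n$, $A$ and $Y$ so that everywhere on $M$,
\begin{gather}
\ip{R}{XU}>\|R\|_*^2,\label{positive}\\
\|Y\|,\|XY\|,\|X^2Y\|\le C,\qquad \|XY\|\ge\frac1C,\qquad \big|X(\|XY\|^2)\big|\le\eps,\qquad \big|\rho-\|XY\|^2\big|\le\eps.\label{slow}
\end{gather}
\end{lem}

\begin{lem}\label{lem:extension}
Let $U,R:M\to\Rset^n$ be smooth. Let $g$ be a Riemannian metric on $M$ with $g(X,\cdot)=\ip{R}{dU}$ and $g(X,X)>\|R\|_*^2$. Then there are an isometric embedding $Z:(M,g)\to\Rset^N$ and a smooth function $P\ge0$ on $\Rset^n\times\Rset^N$ with the following properties. The Hessian of $P$ is bounded, $P$ vanishes exactly on $\{z=0\}$, and
\begin{align}
\|\nabla_zP\|^2\ge2\lx P+\|\nabla_uP\|_*^2\label{Pineq}
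\end{align}
everywhere. On $(U,Z)(M)$ this inequality is strict, $\nabla_uP=R$, and $\nabla_zP=-XZ$.
\end{lem}

\begin{lem}\label{lem:lyapunov}
Suppose that \eqref{slow} holds with $\eps$ sufficiently small in terms of $C$ and $\ly$. Then there are $\gamma>0$ and a smooth function $V_1(\zeta,e)$ on $M\times\Rset^n$, quadratic in $e$, such that $\frac18\|e\|^2\le V_1\le\|e\|^2$ and $\dot V_1\le-\gamma\|e\|^2$ along
\begin{align}
\dot\zeta=X(\zeta),\qquad \dot e=-\ly e+\frac{\ell}{\rho}\ip{XU}{e}\,XY.\label{reduced}
\end{align}
\end{lem}

\begin{thm}\label{thm:realize}
Let $\mu_x>0$ and $\Delta>2\ell\sigma$. Every nonsingular flow satisfying \eqref{harmonic} is realized as an attractor by a smooth $f$ satisfying Assumptions \ref{a:lip}--\ref{a:pl}. The coupling in $f$ is bilinear, and the only stationary point of $f$ is a global min-max solution.

If $\Delta>\frac52\ell\sigma$, this applies to every nonsingular flow with $T(X)>2\pi/\omega_+$.
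\end{thm}

\begin{proof}
Take $A$ and $Y$ from Lemma \ref{lem:spectral}, with $\eps$ small enough for Lemma \ref{lem:lyapunov}.

\emph{The metric.} Let $\eta=\ip{R}{dU}$, so that $\eta(X)>\|R\|_*^2$ by \eqref{positive}. Fix a smooth positive semidefinite form $g_\perp$ on $TM$ whose kernel is spanned by $X$. For $K>0$ put
\[
g=\frac{\eta\otimes\eta}{\eta(X)}+Kg_\perp,\qquad \hat g=g+\ip{dU}{dU}.
\]
Then $g$ satisfies the hypotheses of Lemma \ref{lem:extension}. Moreover $\hat g(X,X)=\rho$, and the $1$-form $\hat g(X,\cdot)$ does not depend on $K$.

For a covector $\vartheta$, the vector $w=\hat g^{-1}\vartheta-\vartheta(X)X/\rho$ lies in the kernel of this $1$-form, where $g_\perp$ is definite. Also $Kg_\perp(w,w)\le\hat g(w,w)=\vartheta(w)$. Hence $w=O(|\vartheta|/K)$ in any fixed background metric. It follows that the coefficients of the system
\begin{align}
\dot\zeta=X(\zeta),\qquad \dot e=-\ly e+\ell\,dY\big(\hat g^{-1}\ip{e}{dU}\big)\label{reducedK}
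\end{align}
tend uniformly to those of \eqref{reduced} as $K\to\infty$. Fix $K$ so that $\dot V_1\le-\frac\gamma2\|e\|^2$ along \eqref{reducedK}.

\emph{The objective.} Take $Z$ and $P$ from Lemma \ref{lem:extension}, and let $\mathcal S=(U,Z)(M)$. The induced metric on $\mathcal S$ is $\hat g$. A point near $\mathcal S$ can be written uniquely as $x=(U,Z)(\zeta)+\xi$, with $\xi$ a short normal vector at $\zeta$.

Let $\chi\geq0$ be a smooth function that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a large $\Gamma$ to be fixed below, add to $P$ the term
\[
\tfrac{\Gamma}{2}\,\chi(\|\xi\|^2/\delta^2)\,\|\xi\|^2 .
\]
This term is nonnegative, vanishes with its gradient on $\mathcal S$, is supported within distance $\delta$ of $\mathcal S$, and has $C^1$ norm $O(\Gamma\delta)$. Inequality \eqref{Pineq} is strict on the compact set $\mathcal S$, which is therefore disjoint from $\{z=0\}$. So for each $\Gamma$, a small enough $\delta$ preserves all conclusions of Lemma \ref{lem:extension}. Define $f$ by \eqref{ansatz} with this modified $P$.

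Assumptions \ref{a:lip} and \ref{a:sc} are immediate. To check Assumption \ref{a:pl}, put $b=Au+\ell y$. Then
\[
f-\min_xf=\sum_j\frac{b_j^2}{2a_j}+P,\qquad \|\nabla_xf\|^2=\|b+\nabla_uP\|^2+\|\nabla_zP\|^2.
\]
For all real $b_j$ and $s$ we have $(b_j+s)^2-\lx b_j^2/a_j\ge-\lx s^2/(a_j-\lx)$. Hence
\[
\|\nabla_xf\|^2-2\lx(f-\min_xf)\ge\|\nabla_zP\|^2-\|\nabla_uP\|_*^2-2\lx P\ge0 .
\]
At a stationary point, \eqref{Pineq} gives $z=0$ and $\nabla_uP=0$. The remaining equations $Au+\ell y=0$ and $\ell u=\ly y$ give $u=y=0$. The origin is a global solution because $f(0,y)\le0\le f(x,0)$. By \eqref{UR} and the values of $\nabla P$ on $\mathcal S$, the embedding $\iota=(U,Z,Y)$ realizes $X$.

\emph{Attraction.} Use the coordinates $(\zeta,\xi,e)$, where $e=y-Y(\zeta)$, in the region where $\chi=1$ and $\|e\|\le1$. The constants in the following error terms do not depend on $\Gamma$. The gradient of $\frac12\|\xi\|^2$ is $\xi$, so
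\[
\dot x=(XU,XZ)(\zeta)-\ell(e,0)-\Gamma\xi+O(\|\xi\|),\qquad \dot y=XY(\zeta)-\ly e+O(\|\xi\|).
\]
The differential of $x\mapsto\zeta$ annihilates $\xi$. At $\xi=0$ it sends a vector $v$ to $\hat g^{-1}\ip{v}{d(U,Z)}$. Therefore
\[
\dot\zeta=X(\zeta)-\ell\,\hat g^{-1}\ip{e}{dU}+O(\|\xi\|),\qquad \dot e=-\ly e+\ell\,dY\big(\hat g^{-1}\ip{e}{dU}\big)+O(\|\xi\|).
\]
Let $V_2=\frac12\|\xi\|^2$, so that $\dot V_2=\ip{\xi}{\dot x}$. Comparison with \eqref{reducedK} gives
\[
\dot V_1\le-\tfrac\gamma2\|e\|^2+O(\|e\|\|\xi\|+\|e\|^3),\qquad \dot V_2=-\Gamma\|\xi\|^2+O(\|e\|\|\xi\|+\|\xi\|^2).
\]
For large $\Gamma$, the coupled function $V=V_1+V_2$ satisfies $\dot V\le-\frac\gamma4V$ near $\iota(M)$. There $V$ is comparable to the squared distance from $\iota(M)$, which proves exponential stability.

\emph{The last assertion.} Since $\omega_+^2+\omega_-^2=\Delta$ and $\omega_+\omega_-=\ell\sigma$, the condition $\Delta>\frac52\ell\sigma$ means that $\omega_+>2\omega_-$. Let $\omega=2\pi/T<\omega_+$. If $\omega>\omega_-$, then $\omega\in I$. Otherwise the first multiple of $\omega$ that exceeds $\omega_-$ is at most $2\omega_-$, and so lies in $I$. Thus \eqref{harmonic} holds.
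\end{proof}

A circle rotating at any frequency in $I$ satisfies \eqref{harmonic}. So for $\mu_x>0$ the bound in Theorem \ref{thm:period}(b) is sharp throughout the range $\Delta>2\ell\sigma$.

\subsection{Nonconvex--Strongly Concave Conditions}
The ratios used in \cite{Doan} for the three classes named in the introduction do not depend on $\mu_x$. When we leave this constant free, the two preceding theorems combine into an exact criterion.

\begin{thm}\label{thm:iff}
Fix $\alpha,\beta,\mu_y,L_{xy}>0$. For a nonsingular flow $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is realized by a function satisfying Assumptions \ref{a:lip}--\ref{a:pl} for some $\mu_x>0$.
\item[(ii)] $X$ is realized as an attractor by such a function that is smooth, has bilinear coupling, and has exactly one stationary point.
\item[(iii)] $\alpha\beta L_{xy}^2>\beta^2\mu_y^2+(2\pi/T(X))^2$.
\end{enumerate}
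If $X$ is realized by a function satisfying only Assumptions \ref{a:lip} and \ref{a:sc}, then $\Delta>0$ and $T(X)\ge2\pi/\sqrt\Delta$.
\end{thm}

\begin{proof}
Assume (i). Theorem \ref{thm:period}(a) gives $\Delta>0$. Assumption \ref{a:pl} persists when $\mu_x$ is decreased, so we may assume that $\Delta>2\ell\sigma>0$. Theorem \ref{thm:period}(b) then gives $2\pi/T(X)\le\omega_+<\sqrt\Delta$, which is (iii).

Assume (iii). As $\mu_x\to0$ we have $\sigma\to0$ and $\omega_+\to\sqrt\Delta$. So for small $\mu_x>0$ both $\Delta>\frac52\ell\sigma$ and $T(X)>2\pi/\omega_+$ hold, and Theorem \ref{thm:realize} gives (ii).

Clearly (ii) implies (i). The final statement is Theorem \ref{thm:period} with $\mu_x=0$.
\end{proof}

Suppose that $\beta/\alpha<L_{xy}^2/\mu_y^2$. By Theorem \ref{thm:iff}, every nonsingular flow is realized after it is slowed down by a suitable constant factor, and a flow without closed orbits is realized at every speed. Replacing $f(x,y)$ by $-f(y,x)$ and exchanging the step sizes gives the strongly convex--nonconcave row of Table \ref{table}.

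\subsection{Nonconvex--Nonconcave Conditions}
A period bound remains when only the coupling is controlled.

\begin{thm}\label{thm:general}
Under Assumption \ref{a:lip} alone, every nonconstant periodic solution of \eqref{gdad} has period at least $2\pi/(\sqrt{\alpha\beta}L_{xy})$. Conversely, every nonsingular flow with $T(X)>2\pi/(\sqrt{\alpha\beta}L_{xy})$ is realized as an attractor by a two-sided P\L\ function satisfying Assumption \ref{a:lip}.
\end{thm}

\begin{proof}
Consider a nonconstant solution of period $T$. Let $\bar y$ be the mean of $y$, and let $\|\cdot\|_2$ be the $L^2$ norm over one period. By \eqref{energy}, $\|\dot x\|_2=\|\dot y\|_2>0$. The derivative of $f(x(t),\bar y)$ integrates to zero, so Wirtinger's inequality gives
\[
\|\dot x\|_2^2=-\int_0^T\ip{\nabla_xf(x,y)-\nabla_xf(x,\bar y)}{\dot x}\,dt\le\ell\|y-\bar y\|_2\|\dot x\|_2\le\frac{\ell T}{2\pi}\|\dot x\|_2^2 .
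\]
For the converse, apply Theorem \ref{thm:iff} with a small $\mu_y$.
\end{proof}

\subsection{One-Sided and Two-Sided Polyak--\L ojasiewicz Conditions}
We now allow flows with equilibria or short periods, by pairing them with a rotation. Call a class of objectives \emph{universal at $(\alpha,\beta)$} if the following holds for some $\omega>0$. For every smooth vector field $X_0$ on a closed manifold $M_0$, a member of the class realizes the product flow $(X_0,\omega)$ on $M_0\times(\Rset/2\pi\mathbb Z)$ as an attractor.

\begin{thm}\label{thm:universal}
Consider objectives satisfying Assumption \ref{a:lip}.
\begin{enumerate}
\item[(a)] Let $\beta/\alpha>L_{xy}^2/\mu_y^2$. Suppose that each $-f(x,\cdot)$ attains its minimum and is P\L\ with constant $\mu_y$. Then $\nabla f\to0$ along every solution that is bounded for $t\ge0$.
\item[(b)] Let $\beta/\alpha<L_{xy}^2/\mu_y^2$. Then for all small $\mu_x>0$, the class defined by Assumptions \ref{a:sc} and \ref{a:pl} is universal at $(\alpha,\beta)$.
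\item[(c)] Let $\kappa=L_{xy}/\mu\ge6$. The two-sided P\L\ class with $\mu_x=\mu_y=\mu$ is universal whenever
\[
(\kappa-5)^{-2}\le\beta/\alpha\le(\kappa-5)^2 .
\]
The conclusion of (a) holds for this class whenever $\beta/\alpha\notin[\kappa^{-2},\kappa^2]$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) This is the Lyapunov argument of \cite{Doan} with equal weights. Let $\Phi(x)=\max_yf(x,y)$. Under the P\L\ condition, $\Phi$ is continuously differentiable and $\nabla\Phi(x)=\nabla_xf(x,y^\star)$ for every maximizer $y^\star$ \cite[Lemma A.5]{Nouiehed}. Moreover, some maximizer lies within distance $\|\nabla_yf\|/\ly$ of $y$ \cite{Karimi}. Thus $\|\nabla_xf-\nabla\Phi\|\le(\ell/\ly)\|\nabla_yf\|$, and $V=2\Phi-f$ satisfies
\[
\dot V=-\|\nabla\Phi\|^2+\|\nabla_xf-\nabla\Phi\|^2-\|\nabla_yf\|^2\le-\|\nabla\Phi\|^2-(1-\ell^2/\ly^2)\|\nabla_yf\|^2.
\]
Along a bounded solution, $\|\nabla f\|^2$ is therefore integrable and uniformly continuous in time. So it tends to zero.

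(b) For small $\mu_x$ we have $\Delta>2\ell\sigma$. Choose $\omega\in I$. Every period of the product flow is a multiple of $2\pi/\omega$, so \eqref{harmonic} holds and Theorem \ref{thm:realize} applies.

(c) By exchanging the players we may assume that $r=\beta/\alpha\ge1$. The condition $\Delta>2\ell\sigma$ becomes $\kappa^2-r>4\kappa\sqrt{1+1/r}$. It holds for $r\le(\kappa-5)^2$, since $10\kappa-25>4\sqrt2\,\kappa$ when $\kappa\ge6$. Now argue as in (b). The last sentence follows from (a).
\end{proof}

In (b) and (c), $X_0$ may have arbitrarily large topological entropy. It may also be the suspension of the diffeomorphism in \cite[Proposition 1.10]{Tao}, which simulates every Turing machine. The constants $\mu_x,\mu_y,L_{xy}$ and the step sizes stay fixed as $X_0$ varies.

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:filter}}
\begin{proof}
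Write $F\simeq G$ if $\int_0^S(F-G)\,dt$ is bounded in $S$. Let $p=-\dot x$ and $q=\dot y$ be the partial gradients of $f$ at $(x,y)$, and let $\hat p,\hat q$ be those at $(x,\hat y)$. Differentiating the bounded functions $f(x,y)$ and $f(x,\hat y)$ gives
\[
\|p\|^2\simeq\|q\|^2,\qquad \ip{p}{\hat p}\simeq\ip{\hat q}{\dot{\hat y}}.
\]
Next we use Assumption \ref{a:pl}, a shift of time, and Assumption \ref{a:sc}, in that order:
\begin{align*}
\|\hat p(t)\|^2&\ge2\lx\big[f(x(t),\hat y(t))-f(x(t-\tau),\hat y(t))\big]\\
&\simeq2\lx\big[f(x(t),\hat y(t))-f(x(t),\hat y(t+\tau))\big]\ge-2\lx\ip{\hat q}{D}+\lx\ly\|D\|^2 .
\end{align*}
Assumption \ref{a:lip} gives $\|p-\hat p\|\le\ell\theta\|h\|$. Expanding the square, we obtain, up to a term that is $\simeq0$,
\[
\ell^2\theta^2\|h\|^2\ge\|q\|^2-2\ip{\hat q}{h}+\lx\ly\|D\|^2.
\]
Strong concavity also gives $\ip{\hat q-q}{\hat y-y}\le-\ly\|\hat y-y\|^2$, that is, $\ip{\hat q}{h}\le\ip{q}{h}-\ly\theta\|h\|^2$. Substituting this and averaging in time proves \eqref{iqc}.
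\end{proof}

\subsection{Proof of Lemma \ref{lem:spectral}}
\begin{proof}
For $a>\lx$ and a smooth function $\psi:M\to\mathbb C$, form $U$ and $R$ by \eqref{UR} with $Y=\psi$ and $A=a$. Put
\[
Q_a[\psi]=\re\big(R\,\overline{XU}\big)-\frac{\lx}{a-\lx}|R|^2 .
\]
This is a Hermitian form in $(\psi,X\psi,X^2\psi)$ with constant real coefficients. In particular, $Q_a[\psi]=Q_a[\re\psi]+Q_a[\operatorname{Im}\psi]$. Inequality \eqref{positive} says that $\sum_jQ_{a_j}[Y_j]>0$.

\emph{Step 1: for each $\omega\in I$, some $Q_a$ is positive at $(1,i\omega,-\omega^2)$.} At this triple, $U=(\ly+i\omega)/\ell$, $XU=i\omega U$, and $|U|<1$. Put $E=\re(R\,\overline{XU})$. Direct computation gives
\[
E=\frac{\omega^2(\Delta-\omega^2)}{\ell^2},\qquad |R|^2+E=a^2|U|^2+\ell^2-\omega^2+2a\ly,\qquad |U|^2(\ell^2-\omega^2)=\ly^2+E .
\]
The condition $\omega\in I$ says that $E>\sigma^2$. Equivalently, $s=\sqrt{\ly^2+E}$ exceeds $\ly+2\lx$. Choose $a=s/|U|^2$, which exceeds $\lx$. Then $|R|^2+E=2a(s+\ly)$, and
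\[
(a-\lx)Q_a=aE-\lx(|R|^2+E)=a(s+\ly)(s-\ly-2\lx)>0 .
\]

\emph{Step 2: approximate eigenfunctions.} Let $\nu$ be an invariant probability measure. We claim that there are $\omega\in I$ and unit vectors $b_j\in L^2(\nu)$ with
\begin{align}
\sup_{0\le t\le1}\|b_j\circ\phi_t-e^{i\omega t}b_j\|_{L^2(\nu)}\longrightarrow0 .\label{approx}
\end{align}
Let $T(\zeta)\in(0,\infty]$ be the least period of $\zeta$. This function is invariant. It is lower semicontinuous because $X$ does not vanish, and hence is Borel.

Suppose first that $T$ is unbounded on the support of $\nu$, with the value $\infty$ allowed. We use a Rokhlin-type tower, with any $\omega\in I$. Pick $\zeta$ in the support with $T(\zeta)>j+2$. For a small transversal disc $B$ through $\zeta$, the map $(s,\zeta')\mapsto\phi_s\zeta'$ embeds $[-1,j]\times B$. Put $b(\phi_s\zeta')=e^{i\omega s}$ for $0\le s<j$, and $b=0$ elsewhere.

By invariance, the slabs $\{k\le s<k+1\}$ all have the same measure $\nu_0$. This measure is positive because $\phi_{1/2}\zeta$ lies in the support. Thus $\|b\|^2=j\nu_0$. For $0\le t\le1$, the function $b\circ\phi_t-e^{i\omega t}b$ has modulus at most $1$ and vanishes outside two slabs. Normalizing $b$ gives \eqref{approx}.

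Suppose next that $T$ is bounded on the support. For $\zeta$ in the support, let $\omega(\zeta)$ be the least multiple of $2\pi/T(\zeta)$ in $I$, which exists by \eqref{harmonic}. Choose $\omega\in I$ in the essential range of this function. The invariant set $B_j=\{\zeta:|\omega(\zeta)-\omega|<1/j\}$ then has positive measure. For continuous $\chi:M\to\mathbb C$, define
\[
b(\zeta)=\mathbf 1_{B_j}(\zeta)\int_0^{T(\zeta)}e^{-i\omega(\zeta)s}\chi(\phi_s\zeta)\,ds .
\]
This function is bounded and satisfies $b(\phi_t\zeta)=e^{i\omega(\zeta)t}b(\zeta)$. Fix a countable dense set of continuous functions. For each $\zeta\in B_j$, some $\chi$ in this set gives $b(\zeta)\neq0$. Hence some $\chi$ gives $b\ne0$ in $L^2(\nu)$. Normalizing again gives \eqref{approx}.

\emph{Step 3: positivity for each invariant measure.} Smooth functions are dense in $L^2(\nu)$ and $\phi_t$ acts isometrically, so we may take the $b_j$ in \eqref{approx} to be smooth. Choose $k\in C_c^\infty((0,1);\mathbb C)$ with $\int k(t)e^{i\omega t}dt=1$, and put $\psi_j=\int k(t)\,b_j\circ\phi_t\,dt$. For $r=0,1,2$,
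\[
X^r\psi_j=(-1)^r\int k^{(r)}(t)\,b_j\circ\phi_t\,dt=(i\omega)^rb_j+o(1)\quad\text{in }L^2(\nu).
\]
By Step 1, $\int Q_a[\psi_j]\,d\nu>0$ for a suitable $a$ and large $j$. Passing to the real or imaginary part gives a real smooth $\psi$ with $\int Q_a[\psi]\,d\nu>0$.

\emph{Step 4: separation.} Consider the convex cone in $C(M)$ of all finite sums $\sum_jQ_{a_j}[\psi_j]+XG$, with $a_j>\lx$ and real smooth $\psi_j,G$. Suppose that it contains no strictly positive function. The Hahn--Banach and Riesz theorems then give a probability measure $\nu$ that is nonpositive on the cone. In particular $\int XG\,d\nu=0$ for every smooth $G$, so $\nu$ is invariant. This contradicts Step 3. Hence there are $\psi=(\psi_1,\dots,\psi_d)$, $a_1,\dots,a_d$, $G$ and $c_0>0$ with
\[
\sum_{j=1}^dQ_{a_j}[\psi_j]+XG\ge2c_0 .
\]

\emph{Step 5: averaging.} For $S>0$ and an integer $N$, let
\[
Y=N^{-1/2}\big(\psi\circ\phi_{kS/N}\big)_{k=0}^{N-1}:M\to\Rset^{dN},
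\]
and repeat $a_1,\dots,a_d$ in each block of $A$. Each of the quadratic expressions in the lemma, evaluated for $Y$, is the mean of $N$ time shifts of the same expression for $\psi$. This gives the upper bounds on $\|Y\|,\|XY\|,\|X^2Y\|$, uniformly in $S$ and $N$.

As $N\to\infty$, these means converge uniformly to time averages over $[0,S]$. The time average of a derivative $XG'$ has absolute value at most $2\max|G'|/S$. This applies to $XG$, to $X(\|XY\|^2)$, and to
\[
\rho-\|XY\|^2=-X\Big(\tfrac12\ip{AU}{U}+\tfrac{\ly}{2}\|Y\|^2+\ip{Y}{XY}\Big).
\]
We may assume that $\eps\le c_0/2$. Taking first $S$ and then $N$ large gives the two $\eps$-bounds in \eqref{slow}, together with $\ip{R}{XU}-\|R\|_*^2\ge c_0$. Finally, $\|XY\|^2\ge\rho-\eps\ge c_0/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:extension}}
\begin{proof}
Let $k=\max_M\|R\|_*/\sqrt{g(X,X)}$, so that $k<1$. Fix $\eps\in(0,\frac14)$ and then $c>0$ such that
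\begin{align}
k_1+\frac{102\lx}{c}<1,\qquad\text{where}\quad k_1=\frac{(k+\eps)^2(1+\eps^2)}{(1-\eps)^2}.\label{k1}
\end{align}

\emph{Step 1: an embedding in a small sphere.} Nash's theorem \cite{Nash} states that every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Compose each coordinate of such an embedding of $(M,g)$ with the injective unit-speed curve
\[
s\longmapsto\delta\big(e^{is/(\sqrt3\delta)},\ e^{i\sqrt2s/(\sqrt3\delta)}\big)\in\mathbb C^2 .
\]
The result is an isometric embedding $Z_0:M\to\Rset^d$ whose norm is a constant proportional to $\delta$. Put $p=-XZ_0$, so that $\|p\|^2=g(X,X)$. Choose $\delta$ so that $c\|Z_0\|\le\min_M\|p\|$.

\emph{Step 2: a map with prescribed derivative.} Use coordinates $(u,w)$ on $\Rset^n\times\Rset^d$. The vector $\vartheta=(R,\,p-cZ_0)$ is normal to $\mathcal S_0=(U,Z_0)(M)$, because
\[
\ip{R}{dU}+\ip{p}{dZ_0}-c\ip{Z_0}{dZ_0}=\ip{R}{dU}-g(X,\cdot)=0 .
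\]
For a short normal vector $\xi$ at $\zeta$, define $\Sigma_0=p(\zeta)\ip{\vartheta(\zeta)}{\xi}/\|p(\zeta)\|^2$ at the point $(U,Z_0)(\zeta)+\xi$. On $\mathcal S_0$ we have $\Sigma_0=0$ and $D\Sigma_0=p\vartheta^{\top}/\|p\|^2$. So on $\mathcal S_0$, $\|D_w\Sigma_0\|\le2$ and $\|D_u\Sigma_0^\top b\|_*\le k\|b\|$ for every $b\in\Rset^d$.

Let $\chi_0$ be a cutoff with values in $[0,1]$ that equals $1$ near $\mathcal S_0$ and is supported in a thin tube disjoint from $\{w=0\}$. Put
\[
\Sigma=\chi_0\,\frac{\tau\Sigma_0}{\sqrt{\tau^2+\|\Sigma_0\|^2}} .
\]
The map $s\mapsto\tau s/\sqrt{\tau^2+\|s\|^2}$ is $1$-Lipschitz, is bounded by $\tau$, and has the identity as its derivative at $0$. Choosing first the tube and then $\tau>0$ small, we obtain
\begin{align}
\|D_u\Sigma^\top b\|_*\le(k+\eps)\|b\|\ \text{ and }\ \|D_w\Sigma\|\le2+\eps\ \text{ everywhere};\qquad \Sigma=0\ \text{ and }\ D\Sigma^\top p=\vartheta\ \text{ on }\mathcal S_0 .\label{Sigma}
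\end{align}

\emph{Step 3: the function $P$.} Let $\tilde p:\Rset^d\to\Rset^d$ be smooth and compactly supported, with $\tilde p\circ Z_0=p$ and $\tilde p=0$ near the origin. Put
\[
J(u,w)=\Sigma(u,w)+\frac{\tilde p(w)}{\Lambda},\qquad G(w)=\frac c2\|w\|^2-\frac{\|\tilde p(w)\|^2}{2\Lambda}.
\]
Fix $\Lambda\ge c$ so large that $\|D_wJ\|\le3$ and $G$ is $\frac c2$-strongly convex. Since $G$ and $\nabla G$ vanish at $0$, we have $G>0$ elsewhere and $\|\nabla G\|^2\ge cG$.

Choose a smooth compactly supported $\chi_1:\Rset^d\to[0,1]$ that equals $1$ near $0$ and satisfies $\|\nabla\chi_1\|\sup\|J\|\le\eps$. Introduce coordinates $(v,w)$ on $\Rset^N=\Rset^{2d}$ by $z=(v+w,\,\eps v)$, and define
\[
P=\frac\Lambda2\,\big\|v+\chi_1(v)J(u,w)\big\|^2+G(w).
\]
Since $J(u,0)=0$, this function vanishes exactly when $v=w=0$. Off the support of $\chi_1$ its first term is $\frac\Lambda2\|v\|^2$. On that support, $v+\chi_1J$ is bounded along with its derivatives. Hence the Hessian of $P$ is bounded.

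Put $b=\Lambda(v+\chi_1J)$. Then
\begin{gather*}
\nabla_uP=\chi_1D_u\Sigma^\top b,\qquad \nabla_vP=b+\ip{J}{b}\nabla\chi_1,\qquad \nabla_wP=\chi_1D_wJ^\top b+\nabla G,\\
\nabla_zP=\big(\nabla_wP,\ \eps^{-1}(\nabla_vP-\nabla_wP)\big).
\end{gather*}
Let $Z=(Z_0,0)$, which corresponds to $v=0$ and $w=Z_0$. On $(U,Z)(M)$ we have $b=p$. So \eqref{Sigma} gives $\nabla_uP=R$, $\nabla_vP=p$, and
\[
\nabla_wP=(p-cZ_0)+\Lambda^{-1}D\tilde p^{\top}p+cZ_0-\Lambda^{-1}D\tilde p^{\top}p=p .
\]
Thus $\nabla_zP=(p,0)=-XZ$ there.

\emph{Step 4: the global inequality.} At an arbitrary point, let $s=\|\nabla_zP\|$. Then $\|\nabla_wP\|\le s$, and $\|\nabla_vP\|\le\sqrt{1+\eps^2}\,s$ by the Cauchy--Schwarz inequality. It follows that
\[
\|b\|\le\frac{\sqrt{1+\eps^2}}{1-\eps}\,s\le2s,\qquad \|\nabla G\|\le s+3\|b\|\le7s .
\]
Consequently $\|\nabla_uP\|_*^2\le k_1s^2$ and
\[
P\le\frac{\|b\|^2}{2\Lambda}+\frac{\|\nabla G\|^2}{c}\le\frac{51s^2}{c}.
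\]
By \eqref{k1}, inequality \eqref{Pineq} holds, and it is strict wherever $s\neq0$. This includes $(U,Z)(M)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lyapunov}}
\begin{proof}
All constants in this proof depend only on $C$ and $\ly$. Define the bounded maps
\[
\mathbf t=\frac{XY}{\|XY\|},\qquad \mathbf n=X\mathbf t,\qquad \mathbf s=\frac{Y}{\|XY\|}.
\]
Then $\mathbf n\perp\mathbf t$, and \eqref{slow} gives
\[
X^2Y=\|XY\|\,\mathbf n+O(\eps),\qquad X\mathbf s=\mathbf t+O(\eps),\qquad \rho=(1+O(\eps))\|XY\|^2 .
\]
Write $c=\ip{\mathbf t}{e}$, $e_\perp=e-c\,\mathbf t$, and $b=\ip{\mathbf n}{e}=\ip{\mathbf n}{e_\perp}$. Since $\ell\,XU=\ly XY+X^2Y$, the system \eqref{reduced} yields
\[
\dot e=-\ly e_\perp+b\,\mathbf t+O(\eps\|e\|),\qquad \dot c=2b+O(\eps\|e\|).
\]
Therefore
\[
\frac{d}{dt}\Big(\frac12\|e\|^2-\frac14c^2\Big)=-\ly\|e_\perp\|^2+O(\eps\|e\|^2).
\]
This controls only $e_\perp$, so we add a cross term. Using $b=O(\|e_\perp\|)$ and $c^2=\|e\|^2-\|e_\perp\|^2$, we find a constant $C'$ with
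\[
\frac{d}{dt}\big(c\ip{\mathbf s}{e}\big)=c^2+O(\|e\|\|e_\perp\|)+O(\eps\|e\|^2)\ge\frac12\|e\|^2-C'\|e_\perp\|^2-C'\eps\|e\|^2 .
\]
Set
\[
V_1=\frac12\|e\|^2-\frac14c^2-4\gamma\,c\ip{\mathbf s}{e}.
\]
Choose $\gamma>0$ so small that $4\gamma C'\le\ly$ and $\frac18\|e\|^2\le V_1\le\|e\|^2$. This choice does not depend on $\eps$. Then $\dot V_1\le-(2\gamma-O(\eps))\|e\|^2$, which is at most $-\gamma\|e\|^2$ for small $\eps$.
\end{proof}

\section{Concluding Remarks}
For P\L--strongly concave objectives, the constants that guarantee convergence of GDAD at large ratios impose only a shortest period at smaller ones. Every nonsingular flow with longer periods occurs as an attractor.

The criterion of Theorem \ref{thm:iff} is complete, but some neighboring cases are not settled here. When $\mu_x$ is also prescribed, our classification covers $\Delta>\frac52\ell\sigma$, apart from the boundary case $T(X)=2\pi/\omega_+$. For $2\ell\sigma<\Delta\le\frac52\ell\sigma$ we determine the infimum of the periods, but not whether \eqref{harmonic} is necessary. If it is, the set of possible periods has gaps. When strong concavity is weakened to a P\L\ condition with prescribed $\mu_y$ and $\Delta>0$, our results only place that infimum between $2\pi/\ell$ and $2\pi/\sqrt\Delta$. Finally, our construction leaves the dimensions and $L_x$ free. It would be interesting to know which further obstructions appear when they are fixed.

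\end{document}
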